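# The Optimal Rate of Convergence to Coarse Correlated Equilibrium in Many-Player Partially Observable Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a general-sum Markov game, self-play reaches a coarse correlated equilibrium (CCE) at rate $\tilde O(1/T)$, with a constant that is linear in the number of players and independent of the number of states. We show that this guarantee fails under partial observability, and we determine the rate that replaces it. Consider $N$ players, horizon $H$, $A$ actions per player, returns in $[0,1]$, and $T$ rounds of exact full-information feedback. We give a decentralized algorithm whose CCE-gap is at most $4\sqrt{H\log A}\,T^{-1/(2H)}$, for any numbers of players, states and observations. Our main result is a lower bound that matches it up to a factor $O(\sqrt H)$. If $N\ge CH^2(T^{1/H}\log 2T+\log A)$, then every algorithm, even a centralized and randomized one, has gap $\Omega(\min\{1,\sqrt{\log A}\,T^{-1/(2H)}\})$ on some game, whose hidden state space may be exponential in $N$. Consequently, a rate $\tilde O(N^\alpha/T)$ that is independent of the numbers of states and observations requires $\alpha\ge H-\frac12$. If the state is announced every $d$ steps, the optimal exponent among guarantees independent of the numbers of players, states and observations is $1/(2d)$.

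**Keywords:** Learning in games, partial observability, coarse correlated equilibrium, oracle complexity

## 1. Introduction

Agents in a market, a power grid or a communication network seldom see the whole system. Each knows its own actions and receives some signal about the others. Partially observable Markov games (POMGs) are the standard model of such interactions (Hansen et al., 2004; Liu et al., 2022). Their state spaces are often enormous, so the most useful convergence guarantees are those that do not depend on the numbers of states and observations. We call such guarantees *size-free*.

**Table 1.** CCE-gap after $T$ rounds of full-information feedback. Here $\mathcal V$ is a player's set of reduced pure policies.

| Class of games | CCE-gap | Reference |
|---|---|---|
| Normal-form | $O(\sqrt N\log A/T)$ | Soleymani and Piliouras (2026) |
| Markov | $O(\mathrm{poly}(H)\,N\log^2\!A\,\log T/T)$ | Yorulmaz and Başar (2025) |
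| POMG | $O(N\log\lvert\mathcal V\rvert\log T/T)$ | Fan et al. (2024) |
| POMG | $O(\sqrt{H\log A}\,T^{-1/(2H)})$ | Theorem 1 |
| POMG, many players | $\Omega(\min\{1,\sqrt{\log A}\,T^{-1/(2H)}\})$ | Corollary 3 |

In normal-form games, optimistic self-play improves the classical $T^{-1/2}$ rate to $\tilde O(1/T)$ (Syrgkanis et al., 2015; Daskalakis et al., 2021; Soleymani et al., 2025), and the logarithmic factor in $T$ can be removed (see Soleymani and Piliouras, 2026). Cai et al. (2024) and Mao et al. (2024) carried fast rates over to general-sum Markov games. Yorulmaz and Başar (2025) then obtained a size-free $O(\log T/T)$ bound that is polylogarithmic in $A$ and linear in $N$. With an observed state, therefore, long horizons cost only a polynomial factor.

Under partial observability one can use extensive-form methods (Zinkevich et al., 2007; Fan et al., 2024). Their guarantees grow with the game tree: $\log|\mathcal V|$ is of the order of the number of observation sequences. Existing lower bounds do not tell us whether self-play can avoid this cost. The bound of Fan et al. (2024) concerns adversarial opponents. The hardness results of Foster et al. (2023) and Peng and Rubinstein (2024) concern outputs that mix few product policies. For matrix games, Kornowski and Shamir (2024) prove a lower bound of $\tilde\Omega(T^{-3/2})$ for deterministic algorithms, and Karmarkar et al. (2026) attain it.

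In this work, we determine the best size-free rate for POMGs with many players. An $\varepsilon$-CCE takes between
$$\Big(\frac{\log A}{180\,\varepsilon^2}\Big)^H\qquad\text{and}\qquad\Big\lceil\frac{8H\log A}{\varepsilon^2}\Big\rceil^H$$
rounds. The upper bound holds for every $N$. The lower bound holds for $\varepsilon<1/9$ and $N\ge CH^2\varepsilon^{-2}\log(A/\varepsilon)$. It uses no complexity assumption, and it allows randomization, exact real-valued feedback, pooling of all players' feedback, and arbitrary correlated outputs. Already at $H=2$, it rules out a size-free $\tilde O(N/T)$ rate of the kind known for Markov games.

The upper bound is the easier half. It lets later steps of the game learn faster than earlier ones. The closest earlier work is Yorulmaz et al. (2026), who use such a separation of time scales for independent learning in fully observed Markov games. They obtain the rate $T^{-3/(3H+1)}$, with a constant that grows with $N$. We combine nested loops with the Prod update of Cesa-Bianchi et al. (2007).

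The lower bound builds on four known ideas: the chain of hidden directions of Nemirovski (1994), interactive search as in refereed games (Feige and Kilian, 1997), noisy thresholds from differential privacy (Dwork and Roth, 2014), and the limits of adaptive sensing (Arias-Castro et al., 2013). We arrange a chain of exponentially many secret keys so that an episode of length $H$ searches all of it. We then hide each key among Gaussian decoys, so that even exact feedback uncovers only one key per round.

## 2. Preliminaries

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $C$ denotes a sufficiently large absolute constant.

### 2.1 Multi-player Partially Observable Markov Games

A POMG has $N$ players, horizon $H$, finite state and observation spaces, and a fixed initial state $s_1$. Each player has $A\ge2$ actions. At step $h$, observations $(o_{i,h})_{i\in[N]}$ are drawn from a distribution determined by $h$ and $s_h$. Player $i$ sees $o_{i,h}$ and chooses $a_{i,h}$. The joint action $a_h$ yields rewards $r_{i,h}(s_h,a_h)\ge0$, and $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$.

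We normalize returns so that $\sum_h r_{i,h}\le1$. If instead each reward lies in $[0,1]$, our upper bounds are multiplied by $H$ and our lower bounds remain valid.

### 2.2 Policies and Value Functions

A step-$h$ history of player $i$ is $\tau=(o_{i,1},a_{i,1},\dots,o_{i,h})$. A policy $\pi_i$ maps these histories to distributions over actions. For a product policy $\pi=(\pi_i,\pi_{-i})$, let $V_i(\pi)$ be the expected return of player $i$. Let $Q_i^\pi(\tau,a)\in[0,1]$ be her expected reward from step $h$ onward, given $\tau$ and the action $a$. We set it to zero if $\tau$ cannot occur.

### 2.3 Decentralized Information Feedback

Suppose that the other players follow $\pi_{-i}$, while player $i$ plays the actions listed in $\tau$ and then $a$. Let $\mathcal O_\tau$ be the event that she receives the observations listed in $\tau$. Her *feedback* consists of the numbers
$$\rho_i^\pi(\tau)=\mathbb P(\mathcal O_\tau),\qquad R_i^\pi(\tau,a)=\mathbb E\big[r_{i,h}\mathbf 1_{\mathcal O_\tau}\big]$$
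for all $\tau$ and $a$. These numbers describe her entire decision problem. In particular, they determine $Q_i^\pi$ through
$$\rho_i^\pi(\tau)\,Q_i^\pi(\tau,a)=R_i^\pi(\tau,a)+\sum_{\tau'=(\tau,a,o)}\rho_i^\pi(\tau')\,\big\langle\pi_i(\cdot\mid\tau'),Q_i^\pi(\tau',\cdot)\big\rangle. \tag{1}$$
With an observed state and Markov policies, the ratios $R_i^\pi(\tau,a)/\rho_i^\pi(\tau)$ and $\rho_i^\pi(\tau')/\rho_i^\pi(\tau)$ are the reward and transition oracles of Yorulmaz and Başar (2025).

### 2.4 Correlated Policies and Coarse Correlated Equilibrium

A correlated policy $\bar\pi$ is a distribution over product policies, sampled by a shared seed before the episode. Values and feedback extend to it by averaging. It is an $\varepsilon$-CCE if
$$\text{CCE-Gap}(\bar\pi):=\max_i\max_{\pi_i'}\big[V_i(\pi_i',\bar\pi_{-i})-V_i(\bar\pi)\big]\le\varepsilon .$$

A *$T$-round algorithm*, with $T\ge1$, knows $N$, $H$ and the action and observation sets. In each round it chooses a correlated policy and receives the exact feedback of all players. It then outputs a correlated policy. Its choices may be any measurable functions of a random seed and the past feedback. An algorithm with *batch size* $B$ may submit $B$ policies per round. Unless stated otherwise, $B=1$.

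## 3. Algorithm and the Main Results

We describe the algorithm for one player $i$. All players run it on the same schedule, and each uses only her own feedback.

> **Algorithm 1: Nested Prod.** Parameters: an integer $n\ge1$ and $\eta>0$. Call Solve$(1)$.
>
> **Solve$(h)$:**
> 1. Set $\pi_i(\cdot\mid\tau)$ to the uniform distribution at every step-$h$ history $\tau$.
> 2. For $k_h=1,\dots,n$:
>    - If $h<H$, call Solve$(h+1)$. If $h=H$, play the current policy for one round and compute $Q_i^\pi$ from (1).
>    - At every step-$h$ history $\tau$, compute (3) and apply the update (2).

The $n^H$ rounds are indexed by $k=(k_1,\dots,k_H)\in[n]^H$. We write $\pi^k$ for the product policy played in round $k$. Its step-$h$ component depends only on $k_{1:h}$.

### 3.1 Policy update

At a step-$h$ history $\tau$, the player applies
$$\pi_i(a\mid\tau)\;\leftarrow\;\pi_i(a\mid\tau)\,\frac{1+\eta\,Q_i^{k_{1:h}}(\tau,a)}{1+\eta\,V_i^{k_{1:h}}(\tau)}. \tag{2}$$
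All earlier steps are frozen during a call to Solve$(h)$. Hence $\rho_i^\pi(\tau)$ stays constant while the player learns at $\tau$.

### 3.2 Value update

The quantities in (2) are averages over the rounds just played:
$$Q_i^{k_{1:h}}(\tau,a)=\frac1{n^{H-h}}\sum_{k_{h+1:H}}Q_i^{\pi^k}(\tau,a),\qquad V_i^{k_{1:h}}(\tau)=\big\langle\pi_i^k(\cdot\mid\tau),Q_i^{k_{1:h}}(\tau,\cdot)\big\rangle. \tag{3}$$

### 3.3 Policy output

The output $\bar\pi$ draws $k$ uniformly from $[n]^H$ and executes $\pi^k$.

### 3.4 Convergence rates

**Theorem 1 (Upper bound).** *In every POMG, Algorithm 1 with $\eta=\sqrt{H\log A/(2n)}$ satisfies $\text{CCE-Gap}(\bar\pi)\le\sqrt{8H\log A/n}$. With $n=\lfloor T^{1/H}\rfloor$, it uses at most $T$ rounds and*
$$\text{CCE-Gap}(\bar\pi)\le4\sqrt{H\log A}\;T^{-1/(2H)}.$$

**Theorem 2 (Lower bound).** *Let $H,\kappa,B\ge1$ and $A\ge2$ be integers, and let $b=\lfloor\log_2A\rfloor$. Suppose that*
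$$T\le(b\kappa+1)^H-2\qquad\text{and}\qquad N\ge CH\kappa\,\big(H\log(\kappa A)+\log B\big).$$
*For every randomized $T$-round algorithm with batch size $B$, there is an $N$-player POMG with horizon $H$ and $A$ actions per player on which, with probability at least $3/4$,*
$$\text{CCE-Gap}(\bar\pi)\ge\frac1{9\sqrt\kappa}.$$
*In this game, all players receive the same observation, which takes at most $b\kappa+1$ values per step. The only hidden information is the other players' past actions.*

For example, take $\kappa=1$ and $A=2$. Then $O(H^2)$ players with binary actions and binary public signals can keep the gap at $1/9$ or more for $2^H-2$ rounds. Optimizing $\kappa$ gives the following.

**Corollary 3 (Optimal rate).**

*(a) If $N\ge CH^2(T^{1/H}\log2T+\log A)$, then for every $T$-round algorithm there is a game on which, with probability at least $3/4$,*
$$\text{CCE-Gap}(\bar\pi)\ge\tfrac1{20}\min\big\{1,\sqrt{\log A}\;T^{-1/(2H)}\big\}.$$

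*(b) Let $\varepsilon<1/9$ and $N\ge CH^2\varepsilon^{-2}\log(A/\varepsilon)$. An algorithm that finds an $\varepsilon$-CCE of every game with probability at least $1/2$ needs at least $\big(\log A/(180\varepsilon^2)\big)^H$ rounds.*

Accelerated rates normally cost a small power of $N$. Under partial observability, that power must grow with the horizon.

**Corollary 4 (Price of acceleration).** *Fix $H$ and $A$, and let $\alpha,\beta\ge0$. Suppose that, for all $N$ and $T$ and on every game, an algorithm has gap $O\big(N^\alpha T^{-\beta}\,\mathrm{polylog}(NT)\big)$ with probability at least $1/2$, where the hidden constants depend only on $H$ and $A$. Then $\alpha\ge\beta H-\frac12$.*

The exponent is governed by how long information stays private. For $d\in[H]$, say that the state is *announced every $d$ steps* if $o_{i,h}=s_h$ for all $i$ at the steps $h=1,d+1,2d+1,\dots$. Markov games are the case $d=1$.

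**Corollary 5 (Periodic announcements).** *If the state is announced every $d$ steps and $T\ge\lceil H/d\rceil$, a decentralized $T$-round algorithm attains*
$$\text{CCE-Gap}(\bar\pi)\le4\sqrt{H\log A}\,\big(\lceil H/d\rceil/T\big)^{1/(2d)}.$$
*For this class of games, Corollaries 3 and 4 hold with $d$ in place of $H$.*

### 3.5 Analysis

Theorem 1 is proved in Appendix B. Here we construct the game of Theorem 2 and state the three lemmas behind it. Their proofs are in Appendix C. Set
$$m=b\kappa,\quad M=m+1,\quad D=M^H,\quad J=D-1,\quad\theta=\frac1{10\sqrt{3\kappa}},\quad\lambda=\frac{N\theta}{4H},\quad p=e^{-\lambda\theta/2}.$$

**Locks and keys.** Fix a map from the action set onto $\{\pm1\}^b$, and write $a[c]$ for the $c$-th bit of an action $a$. The game has *locks* $j\in[J]$. Each lock has a unique representation
$$j=\ell+kM^{H-h},\qquad h\in[H],\quad k\in[m],\quad\ell\text{ a multiple of }M^{H-h+1}.$$
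Write $h(j)=h$ and $c(j)=\lceil k/\kappa\rceil$. Lock $j$ has a *key* $z_j\in Z:=\{\pm1\}^N$. The keys are independent and uniform.

For a joint action sequence $\mathbf a=(a_1,\dots,a_H)$ and a candidate key $z$, define
$$e_{i,j}(\mathbf a;z)=z(i)\,a_{i,h(j)}[c(j)],\qquad\phi_j(\mathbf a;z)=\min\Big\{1,\ \exp\Big(\frac\lambda N\sum_{i}e_{i,j}(\mathbf a;z)-\lambda\theta\Big)\Big\}.$$
We omit the argument $z$ when it is the true key $z_j$. The quantity $\phi_j$ will be the probability that lock $j$ opens. It is tiny for players who do not know the key: for every $\mathbf a$,
$$\frac1{|Z|}\sum_{z\in Z}\phi_j(\mathbf a;z)\le e^{-\lambda\theta}\cosh(\lambda/N)^N\le e^{-\lambda\theta+\lambda^2/(2N)}\le p. \tag{4}$$

**The ideal game.** A public position starts at $\ell_1=0$. At step $h$, the $m$ locks $\ell_h+kM^{H-h}$, $k\in[m]$, are *tried*. Each tried lock $j$ opens independently with probability $\phi_j$, which depends only on $a_h$. The new position $\ell_{h+1}$ is the largest lock that opened, or $\ell_h$ if none did. The players observe only the digit $(\ell_{h+1}-\ell_h)/M^{H-h}\in\{0,\dots,m\}$.

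Let $L=\ell_{H+1}$. The only reward of player $i$ is $(1+u_i)/2$, paid at the end, where
$$u_i=e_{i,L+1}(\mathbf a),\qquad e_{i,J+1}:=0.$$
Formally, the state is $(\ell_h,a_1,\dots,a_{h-1})$, and $r_{i,H}$ is the expectation of this reward over the last move.

The digits of $L$ determine the whole public path. The probability of $L$ given $\mathbf a$ is
$$G(L\mid\mathbf a)=\prod_{j\in\mathrm{Open}(L)}\phi_j(\mathbf a)\prod_{j\in\mathrm{Shut}(L)}\big(1-\phi_j(\mathbf a)\big). \tag{5}$$
Here $\mathrm{Open}(L)$ contains the locks to which the position moved. The set $\mathrm{Shut}(L)$ contains, for each $h$, the locks tried at step $h$ that exceed $\ell_{h+1}$. The two sets are disjoint. By induction on $h$, the number $\ell_{h+1}+M^{H-h}$ either equals $D$ or lies in $\mathrm{Shut}(L)$. Therefore
$$L\in\mathrm{Open}(L)\ \text{ if }L>0,\qquad L+1\in\mathrm{Shut}(L)\ \text{ if }L<J. \tag{6}$$

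Thus, unless the last lock opens, the players are paid for matching a key that they collectively failed to match. A single player can profit by matching all tried keys a little, and doing so barely affects the path.

To state this precisely, let $\mu_\pi(\mathbf a\mid L)$ be the probability that a correlated policy $\pi$ chooses $\mathbf a$ when it is fed the digits of $L$ as observations. Put
$$\mathrm{last}(\pi)=\sum_{\mathbf a}\mu_\pi(\mathbf a\mid J)\,\phi_J(\mathbf a).$$

**Lemma 6 (An equilibrium must open the last lock).** *With probability at least $1-Dp$ over the keys, every correlated policy $\pi$ with $\mathrm{last}(\pi)\le1/9$ has CCE-gap at least $5\theta/2$ in the ideal game.*

**Decoys.** The ideal game does not protect its keys. Exact feedback reveals the payoffs that follow even a very unlikely opening, and these payoffs display the next key. We therefore let every wrong key act on each lock with a small Gaussian weight. Set
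$$q=2NHD^2A^HB,\qquad\delta=\frac1{40D},\qquad\Lambda=\frac q{\delta^3},\qquad\gamma=\frac\theta{10D^2},\qquad\sigma^2=\frac{|Z|}\Lambda,\qquad\sigma'^2=\frac{|Z|^2}\Lambda.$$
A player has $(MA)^{h-1}$ step-$h$ histories and $T\le D$, so the algorithm receives at most $q$ numbers in total.

Let $g_j\in\mathbb R^Z$ for $j\in[J]$, and $g_j'\in\mathbb R^{Z\times Z}$ for $j\in[J-1]$, be independent standard Gaussian vectors. With $\mathbf 1_x$ denoting a coordinate vector, define
$$s_j=\sigma\mathbf 1_{z_j},\qquad s_j'=\sigma'\mathbf 1_{(z_j,z_{j+1})},\qquad y_j=g_j+s_j,\qquad y_j'=g_j'+s_j'.$$
We call $s_j$ and $s_j'$ the *signals*. Let
$$F_j(\mathbf a)=\frac1\sigma\sum_zy_j(z)\,\phi_j(\mathbf a;z),$$
$$W_{i,j}(\mathbf a)=\frac1{\sigma'}\sum_{z,z'}y_j'(z,z')\,\phi_j(\mathbf a;z)\big(1-\phi_{j+1}(\mathbf a;z')\big)\,e_{i,j+1}(\mathbf a;z').$$
At the two ends of the chain, put $W_{i,0}=(1-\phi_1)e_{i,1}$ and $W_{i,J}=0$.

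The *masked game* follows the rules of the ideal game, with opening probabilities and payoffs
$$\tilde\phi_j=\gamma+(1-2\gamma)F_j,\qquad\tilde u_i=\frac{(1-2\gamma)^2\,W_{i,L}}{\tilde\phi_L\,(1-\tilde\phi_{L+1})}. \tag{7}$$
We use the conventions $\phi_0=\tilde\phi_0=1$ and $\phi_{J+1}=\tilde\phi_{J+1}=0$. Let $\tilde G$ be (5) with $\tilde\phi$ in place of $\phi$. By (6), the denominator in (7) cancels:
$$\tilde G(L\mid\mathbf a)\,\tilde u_i=(1-2\gamma)^2\,W_{i,L}\prod_{j\in\mathrm{Open}(L)\setminus\{L\}}\tilde\phi_j\prod_{j\in\mathrm{Shut}(L)\setminus\{L+1\}}(1-\tilde\phi_j). \tag{8}$$
Hence the feedback is polynomial in the vectors $y_j,y_j'$. We use these polynomials to define the feedback for every outcome of the Gaussians, including the rare outcomes for which (7) is not a valid game. If the algorithm is undefined on such feedback, we extend it arbitrarily.

The next two lemmas assume the hypotheses of Theorem 2.

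**Lemma 7 (The decoys barely change the game).** *With probability at least $19/20$, the masked game is a valid POMG, and the CCE-gaps of every correlated policy in the masked and ideal games differ by at most $\theta/2$.*

**Lemma 8 (One key per round).** *The output of any $T$-round algorithm with batch size $B$, run on the masked game, satisfies $\mathrm{last}(\bar\pi)\le1/9$ with probability at least $9/10$.*

## 4. Conclusion

For partially observable Markov games with many players, the optimal size-free rate of convergence to CCE is $\sqrt{\log A}\,T^{-1/(2H)}$, up to a factor $O(\sqrt H)$, whenever this quantity is at most one. Hiding the players' past actions is enough to move the horizon from the constant into the exponent.

Two questions remain open. The first is the factor $\sqrt H$ between our bounds. The second concerns few players. Our lower bound lets $N$ grow like $T^{1/H}\log T$, and it does not decide whether the size-free rate $\tilde O(N^{H-1/2}/T)$ permitted by Corollary 4 can be attained.

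## References

- E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.
- Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. Near-optimal policy optimization for correlated equilibrium in general-sum Markov games. *AISTATS*, 2024.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- C. Daskalakis, M. Fishelson, and N. Golowich. Near-optimal no-regret learning in general games. *NeurIPS*, 2021.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.
- Z. Fan, C. Kroer, and G. Farina. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. *NeurIPS*, 2024.
- U. Feige and J. Kilian. Making games short. *STOC*, 1997.
- D. Foster, N. Golowich, and S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*, 2023.
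- E. Hansen, D. Bernstein, and S. Zilberstein. Dynamic programming for partially observable stochastic games. *AAAI*, 2004.
- I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024 (revised version).
- Q. Liu, C. Szepesvári, and C. Jin. Sample-efficient reinforcement learning of partially observable Markov games. *NeurIPS*, 2022.
- W. Mao, H. Qiu, C. Wang, H. Franke, Z. Kalbarczyk, and T. Başar. $\tilde O(T^{-1})$ convergence to (coarse) correlated equilibria in full-information general-sum Markov games. *L4DC*, 2024.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
- B. Peng and A. Rubinstein. The complexity of approximate (coarse) correlated equilibrium for incomplete information games. *COLT*, 2024.
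- A. Soleymani and G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.
- A. Soleymani, G. Piliouras, and G. Farina. Faster rates for no-regret learning in general games via cautious optimism. *STOC*, 2025.
- V. Syrgkanis, A. Agarwal, H. Luo, and R. Schapire. Fast convergence of regularized learning in games. *NeurIPS*, 2015.
- A. E. Yorulmaz, U. Aydın, and T. Başar. Independent reinforcement learning in discounted Markov games. arXiv:2609.00504, 2026.
- A. E. Yorulmaz and T. Başar. Near optimal convergence to coarse correlated equilibrium in general-sum Markov games. arXiv:2511.02157, 2025.
- M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. *NeurIPS*, 2007.

## Appendix A. Technical Tools and Their Proofs

**Lemma 9 (Adaptive Gaussian measurements).** *Let $g$ be a standard Gaussian vector. Let a vector $s$ and side information $\omega$ be jointly independent of $g$. A procedure that knows $(s,\omega)$ makes a bounded number of adaptive linear measurements $\langle v,y\rangle$. Let $\Pi$ be the orthogonal projector onto the span of the vectors $v$ that it uses.*

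*Let $E\subseteq\{\|\Pi s\|\le\delta\}$ be an event determined by $(s,\omega)$ and the measured values. Then the probabilities of $E$ under $y=g$ and under $y=g+s$ differ by at most $\delta$.*

*Proof.* Condition on $(s,\omega)$. By Gram–Schmidt, we may assume that the measurement vectors $v_1,v_2,\dots$ are orthonormal. Given the earlier values, $\langle v_t,y\rangle$ has law $\mathcal N(0,1)$ when $y=g$, and law $\mathcal N(\langle v_t,s\rangle,1)$ when $y=g+s$.

Stop the procedure just before a measurement that would make $\sum_t\langle v_t,s\rangle^2$ exceed $\delta^2$. By the chain rule, the two laws of the stopped transcript have Kullback–Leibler divergence at most $\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\delta/2$. The procedure is never stopped on $E$, so $E$ is determined by the stopped transcript. ∎

**Lemma 10 (Majority).** *Let $x_1,\dots,x_\kappa$ be independent uniform signs with sum $S$, and let $\mathrm{sign}(0)=1$. Then $\mathbb E[x_l\,\mathrm{sign}(S)]\ge1/\sqrt{3\kappa}$ for every $l$.*

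*Proof.* By symmetry, the expectation equals $\mathbb E|S|/\kappa$. We have $\mathbb ES^2=\kappa$ and $\mathbb ES^4\le3\kappa^2$. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{\kappa/3}$. ∎

**Lemma 11 (Parameters).** *Let $\zeta=\gamma^2/4$. Under the hypothesis on $N$ in Theorem 2,*
$$9p\le\delta\qquad\text{and}\qquad2(N+1)DA^{NH}\exp\big(-\zeta^2/(2\Lambda p)\big)\le1/20.$$

*Proof.* Let $X=NHDA^HB\kappa\ge4$. The quantities $1/\delta$, $1/\zeta$, $\Lambda$ and $\log(40(N+1)DA^{NH})$ are bounded by fixed powers of $X$. So both claims hold once $\log(1/p)\ge c\log X$, for a suitable absolute constant $c$.

Put $w=N/(H\kappa)$. Then $\log(1/p)=N\theta^2/(8H)=w/2400$. Since $M\le\kappa A$, we have
$$\log X\le\log w+6H\log(\kappa A)+\log B.$$
The hypothesis says that $w\ge C(H\log(\kappa A)+\log B)$. For large $C$, this gives $w/2400\ge c\log X$. ∎

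## Appendix B. Proof of Theorem 1

Fix a player $i$ and write $f(x)=\log(1+\eta x)$. Consider a step-$h$ history $\tau$, an action $a$, and counters $k_{1:h-1}$. During the corresponding call to Solve$(h)$, the probability $\pi_i(a\mid\tau)$ starts at $1/A$ and never exceeds $1$. Multiplying the $n$ updates (2) therefore gives
$$\frac1n\sum_{k_h=1}^n\Big[f\big(Q_i^{k_{1:h}}(\tau,a)\big)-f\big(V_i^{k_{1:h}}(\tau)\big)\Big]\le\frac{\log A}n. \tag{9}$$

Now let player $i$ deviate to $\pi_i'$, while the others follow $\pi^k_{-i}$ with $k$ uniform. Let $\tau_h$ be her random history, and abbreviate
$$\mathsf Q_h=Q_i^{k_{1:h}}(\tau_h,a_{i,h}),\qquad\mathsf V_h=V_i^{k_{1:h}}(\tau_h),\qquad\mathsf V_{H+1}=0.$$
Policies before step $h$ do not depend on $k_h$, and neither does the deviation. Hence $k_h$ is uniform and independent of $(k_{1:h-1},\tau_h,a_{i,h})$. By (9),
$$\mathbb Ef(\mathsf Q_h)\le\mathbb Ef(\mathsf V_h)+\frac{\log A}n. \tag{10}$$

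In (1) at step $h$, the values of $\rho_i^{\pi^k}$ and $R_i^{\pi^k}$ depend only on $k_{1:h}$. They also do not depend on player $i$'s own policy. Averaging (1) over $k_{h+1:H}$ thus gives
$$\mathsf Q_h=\mathbb E\big[r_{i,h}+\mathsf V_{h+1}\mid k_{1:h},\tau_h,a_{i,h}\big].$$
The function $f$ is concave, and $f'\ge\eta/(1+2\eta)$ on $[0,2]$. By Jensen's inequality,
$$\mathbb Ef(\mathsf Q_h)\ge\mathbb Ef(r_{i,h}+\mathsf V_{h+1})\ge\mathbb Ef(\mathsf V_{h+1})+\frac\eta{1+2\eta}\,\mathbb Er_{i,h}. \tag{11}$$

Combine (10) and (11), and sum over $h$. Since $\mathbb Ef(\mathsf V_1)\le\eta\,\mathbb E\mathsf V_1=\eta V_i(\bar\pi)$, we obtain
$$\frac{V_i(\pi_i',\bar\pi_{-i})}{1+2\eta}\le V_i(\bar\pi)+\frac{H\log A}{\eta n}.$$
Returns are at most $1$, so the gain from deviating is at most
$$2\eta+\frac{H\log A}{\eta n}=\sqrt{\frac{8H\log A}n}.$$
The second claim follows from $\lfloor T^{1/H}\rfloor\ge T^{1/H}/2$. ∎

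## Appendix C. Proof of Theorem 2

### C.1 Proof of Lemma 6

*Payoffs under $\pi$.* If $L<J$, then lock $L+1$ stayed shut, by (6). This requires $\phi_{L+1}<1$, and hence $\frac1N\sum_ie_{i,L+1}<\theta$. If $L=J$, every $u_i$ is zero. Thus every correlated policy satisfies
$$\frac1N\sum_i\mathbb E_\pi u_i\le\theta. \tag{12}$$

*The deviation.* At each step, exactly $\kappa$ of the tried locks use a given bit $c$. Let $\pi_i^*$ set bit $c$ to the sign of the sum of $z_j(i)$ over these locks. This is a valid policy, because the tried locks are determined by the public position.

Let $e^*_{i,j}$ be the value of $e_{i,j}$ under $\pi_i^*$ when lock $j$ is tried, and put $e^*_{i,J+1}=0$. These values depend only on the keys. For fixed $j\in[J]$, they are independent across players, and each has mean at least $10\theta$ by Lemma 10. By Hoeffding's inequality, with probability at least $1-De^{-N\theta^2/2}\ge1-Dp$,
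$$\frac1N\sum_ie^*_{i,j}\ge9\theta\qquad\text{for all }j\in[J]. \tag{13}$$
Fix keys that satisfy (13).

*One player barely affects the path.* Couple the plays under $\pi$ and $(\pi_i^*,\pi_{-i})$ so that the other players act identically as long as the positions agree. This is possible because they observe only the public digits and their own actions.

Consider a step that starts at a common position. Let $\psi_k$ and $\psi_k'$ be the opening probabilities of the $k$-th tried lock in the two plays. Only one player's action differs, so $|\psi_k-\psi_k'|\le(e^{2\lambda/N}-1)\psi_k$. Test the locks in decreasing order, using common uniform random variables, until one opens in either play. The positions then separate with probability at most
$$\sum_k|\psi_k-\psi_k'|\prod_{l>k}(1-\psi_l)\le\big(e^{2\lambda/N}-1\big)\sum_k\psi_k\prod_{l>k}(1-\psi_l)\le e^{\theta/(2H)}-1\le\frac\theta H.$$
Summing over the steps, the two laws of $L$ are within total variation distance $\theta$.

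*Conclusion.* By (5) and (6), $\mathbb P_\pi(L=J)\le\mathrm{last}(\pi)\le1/9$. Under the deviation, $u_i=e^*_{i,L+1}$, which is a function of $L$ with values in $[-1,1]$. Using (13),
$$\frac1N\sum_i\mathbb E_{(\pi_i^*,\pi_{-i})}u_i\ge\mathbb E_\pi\Big[\frac1N\sum_ie^*_{i,L+1}\Big]-2\theta\ge\frac89\cdot9\theta-2\theta=6\theta.$$
Comparing with (12), some player raises $\mathbb Eu_i$ by at least $5\theta$. Her value rises by at least $5\theta/2$. ∎

### C.2 Proof of Lemma 7

Write $w_{i,j}=\phi_j(1-\phi_{j+1})e_{i,j+1}$. For each $\mathbf a$, the differences $F_j-\phi_j$ and $W_{i,j}-w_{i,j}$ are centered Gaussians. By (4) and $\phi_j^2\le\phi_j$, their variances are at most $\Lambda p$. There are at most $(N+1)DA^{NH}$ such differences. By Lemma 11, with probability at least $19/20$, all of them are at most $\zeta=\gamma^2/4$ in absolute value. We work on this event.

*Validity.* We have
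$$\tilde\phi_j\ge(1-2\gamma)\phi_j+\gamma/2,\qquad1-\tilde\phi_j\ge(1-2\gamma)(1-\phi_j)+\gamma/2.$$
So $\tilde\phi_j\in(0,1)$ for every lock $j$. Moreover,
$$\tilde\phi_L(1-\tilde\phi_{L+1})\ge(1-2\gamma)^2\phi_L(1-\phi_{L+1})+\zeta\ge(1-2\gamma)^2|W_{i,L}|.$$
Hence $|\tilde u_i|\le1$, and the masked game is a POMG with returns in $[0,1]$.

*Closeness.* We have $|\tilde\phi_j-\phi_j|\le2\gamma$ and $|(1-2\gamma)^2W_{i,L}-w_{i,L}|\le5\gamma$. By (5) and (6), the quantity $G(L\mid\mathbf a)u_i$ is the right side of (8), with $w_{i,L}$ in place of $(1-2\gamma)^2W_{i,L}$ and $\phi$ in place of $\tilde\phi$. The two products there have at most $J$ factors in total, all in $[0,1]$. Therefore
$$\big|\tilde G(L\mid\mathbf a)\tilde u_i-G(L\mid\mathbf a)u_i\big|\le5\gamma+2\gamma J\le5\gamma D.$$
For every correlated policy $\pi$,
$$\mathbb E_\pi u_i=\sum_L\sum_{\mathbf a}\mu_\pi(\mathbf a\mid L)\,G(L\mid\mathbf a)\,u_i,\qquad\sum_{\mathbf a}\mu_\pi(\mathbf a\mid L)=1,$$
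and the same formula holds in the masked game. The two expectations thus differ by at most $5\gamma D^2=\theta/2$. Values differ by at most $\theta/4$, and gaps by at most $\theta/2$. ∎

### C.3 Proof of Lemma 8

*The feedback consists of linear measurements.* Write $y_0'$ for the array $(W_{i,0}(\mathbf a))_{i,\mathbf a}$. We call
$$y_0',\ y_1,\ y_1',\ y_2,\ \dots,\ y_{J-1}',\ y_J$$
the *components*. The key $z_j$ enters only the $j$-th *triple* $(y_{j-1}',y_j,y_j')$. For $j=J$, the last entry of the triple is absent.

Each feedback number is a linear combination, with coefficients determined by the submitted policy, of terms of two kinds:

- probabilities of initial segments of the public path given $\mathbf a$, which are products of factors $\tilde\phi_l$ or $1-\tilde\phi_l$ over distinct locks $l$;
- the quantities (8).

Each such term has at most one factor that involves the $j$-th triple. This is clear for the first kind. A term (8) involves $y'_{j-1}$ only if $L=j-1$, and it involves $y'_j$ only if $L=j$. In both cases, the factor for lock $j$ has been cancelled. Consequently, every feedback number has the form
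$$\langle v,y_j\rangle+\langle v',y_j'\rangle+\langle v'',y_{j-1}'\rangle+v_0, \tag{14}$$
where $v,v',v'',v_0$ are determined by the submitted policy and by the components *outside the $j$-th triple*.

Let $t_j=\min\{j,T\}$. Let $\Pi_j$ and $\Pi_j'$ be the orthogonal projectors onto the spans of the vectors $v$ and $v'$, respectively, that arise in rounds $1,\dots,t_j$. Both have rank at most $q$. Define
$$E_j=\{\|\Pi_js_j\|\le\delta,\ \|\Pi_j'\,s_j'\|\le\delta\}\quad(j<J),\qquad E_J=\{\|\Pi_Js_J\|\le\delta,\ \mathrm{last}(\bar\pi)\le1/9\}.$$
The hypothesis on $T$ gives $J\ge T+1\ge2$, so $t_{J-1}=t_J=T$.

*Hybrid experiments.* We add the signals one at a time, in the order $s_1,s_1',s_2,s_2',\dots,s_J$. A component whose signal has not been added equals its Gaussian part. The component $y'_0$ is always present.

Let $\mathbb P_j$ be the experiment just before $s_j$ is added, and let $\mathbb P_j^+$ be the experiment just after. Adding $s'_j$ turns $\mathbb P_j^+$ into $\mathbb P_{j+1}$. The true experiment is $\mathbb P_J^+$. The keys and signals are defined in every experiment, and so are the events $E_j$.

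*Step 1: a key that is absent is not found.* We claim that
$$\mathbb P_1(E_1)\ge1-2\delta,\qquad\mathbb P_{j-1}^+(E_j)\ge1-2\delta\quad(2\le j\le J). \tag{15}$$
Under $\mathbb P_{j-1}^+$, the components involve only the keys $z_1,\dots,z_{j-1}$. So the remaining keys are independent of $\Pi_j$, $\Pi'_j$ and $\bar\pi$. It follows that
$$\mathbb E\|\Pi_js_j\|^2=\frac{\sigma^2}{|Z|}\,\mathbb E\operatorname{tr}\Pi_j\le\frac q\Lambda=\delta^3.$$
For $j<J$, the same bound holds for $\mathbb E\|\Pi'_js'_j\|^2$. By Markov's inequality, each norm exceeds $\delta$ with probability at most $\delta$. For $j=J$, inequality (4) gives $\mathbb E\,\mathrm{last}(\bar\pi)\le p$. So $\mathrm{last}(\bar\pi)>1/9$ with probability at most $9p\le\delta$.

Under $\mathbb P_1$, the projectors $\Pi_1,\Pi_1'$ depend only on the first-round policies and on the components outside the first triple. These are independent of all keys, so the same computation applies. This proves (15).

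*Step 2: adding $s_j$.* We claim that
$$\mathbb P_j^+(E_j)\ge\mathbb P_j(E_j)-\delta\qquad(1\le j\le J). \tag{16}$$
Apply Lemma 9 with $y=y_j$. The side information consists of all keys, the algorithm's seed, and all other components. It is independent of $g_j$.

By (14), the first $t_j$ rounds can be simulated by measuring $\langle v,y_j\rangle$, and the resulting projector is $\Pi_j$. The side information and this simulation determine $E_j$. For $j=J$, this uses $t_J=T$. Since $E_j\subseteq\{\|\Pi_js_j\|\le\delta\}$, the claim follows.

*Step 3: adding $s'_{j-1}$.* We claim that
$$\mathbb P_j(E_{j-1}\cap E_j)\ge\mathbb P_{j-1}^+(E_{j-1}\cap E_j)-\delta\qquad(2\le j\le J). \tag{17}$$
Apply Lemma 9 with $y=y'_{j-1}$. The side information again consists of all keys, the seed, and all other components. Simulate only the first $t_{j-1}$ rounds. The resulting projector is $\Pi'_{j-1}$. The event $E_{j-1}$ is determined by the simulation and the side information, and it is contained in $\{\|\Pi'_{j-1}s'_{j-1}\|\le\delta\}$.

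The event $E_j$ is determined as well. The simulated feedback fixes the policies submitted up to round $t_j\le t_{j-1}+1$. By (14), $\Pi_j$ and $\Pi_j'$ depend only on these policies and on the components outside the $j$-th triple, and $y'_{j-1}$ is not among those components. For $j=J$, the output is determined because $t_{J-1}=T$. This proves (17).

*Conclusion.* For $2\le j\le J$, inequalities (17), (15) and (16) give
$$\mathbb P_j(E_j)\ge\mathbb P^+_{j-1}(E_{j-1})-3\delta\ge\mathbb P_{j-1}(E_{j-1})-4\delta.$$
Starting from (15) and finishing with (16), we obtain $\mathbb P_J^+(E_J)\ge1-4J\delta\ge9/10$. ∎

### C.4 Completing the proof

Lemma 11 gives $Dp\le1/20$. So the conclusions of Lemmas 6, 7 and 8 hold together with probability at least $4/5$, over the keys, the Gaussians and the algorithm's seed. On this event, the masked game is valid, and the output has gap at least
$$\frac{5\theta}2-\frac\theta2=\frac1{5\sqrt{3\kappa}}\ge\frac1{9\sqrt\kappa}$$
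in that game. By averaging, there is a valid masked game on which this happens with probability at least $3/4$ over the seed alone. ∎

## Appendix D. Proofs of the Corollaries

We use the inequality $b\ge0.9\log A$, which holds for all $A\ge2$.

**Proof of Corollary 3.** (a) Take $\kappa=\lceil(T+1)^{1/H}/b\rceil$. Then $(b\kappa+1)^H\ge(b\kappa)^H+1\ge T+2$. Moreover, either $\kappa=1$ or $\kappa\le4T^{1/H}/b$. Hence $\kappa\log(\kappa A)=O(T^{1/H}\log2T+\log A)$, and Theorem 2 applies. It gives a gap of at least
$$\frac19\min\Big\{1,\sqrt{\frac{0.9\log A}{4T^{1/H}}}\Big\}\ge\frac1{20}\min\big\{1,\sqrt{\log A}\;T^{-1/(2H)}\big\}.$$

(b) Let $\kappa\ge1$ be the largest integer with $1/(9\sqrt\kappa)>\varepsilon$. Then $1/(162\varepsilon^2)\le\kappa\le\varepsilon^{-2}$, so the hypothesis on $N$ in Theorem 2 holds. The theorem forces
$$T\ge(b\kappa+1)^H-1\ge(b\kappa)^H\ge\Big(\frac{\log A}{180\,\varepsilon^2}\Big)^H.\qquad∎$$

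**Proof of Corollary 4.** Apply Corollary 3(a) with the least admissible $N$, which is $T^{1/H+o(1)}$ as $T\to\infty$. The two guarantees hold together with positive probability. Hence $T^{-1/(2H)}\le T^{\alpha/H-\beta+o(1)}$, which gives $\alpha\ge\beta H-\frac12$. ∎

**Proof of Corollary 5.** Split the steps into $\lceil H/d\rceil$ blocks, each beginning with an announcement. Call the part of a history that starts at the latest announcement the *local history*. We use policies that depend only on local histories. Given an announced state, the subsequent play under such policies is independent of the past.

Process the blocks from last to first, with $n=\lfloor(T/\lceil H/d\rceil)^{1/d}\rfloor$ and with $\eta$ as in Theorem 1. For each block, run the nested loops of Algorithm 1 over its steps, and play uniformly at all other steps. All policies have full support. The feedback therefore gives the conditional rewards and observation probabilities at every feasible local history.

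At the end of the block, recursion (1) uses the stored value of the next announced state, or zero in the last block. After the block is processed, store for each of its initial states the average of $V_i$ in (3) over the block's first counter. This takes at most $n^d$ rounds per block, and so at most $T$ rounds in total.

The output draws all counters $k_1,\dots,k_H$ independently and uniformly. By backward induction over the blocks, the stored values are the continuation values of this output policy. So the quantities used in the updates are exactly the averages (3) for the resulting family $(\pi^k)_{k\in[n]^H}$. This family thus obeys (2) and (3) at every feasible history, starting from uniform distributions, and its step-$h$ component depends only on $k_{1:h}$. Appendix B uses nothing else. The gap is therefore at most $\sqrt{8H\log A/n}$, which gives the stated bound.

For the lower bounds, take the game of Theorem 2 with horizon $d$, and follow it by a single absorbing state with zero reward. The announcements and the additional feedback carry no information, and the gaps are unchanged. ∎
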